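\documentclass[10pt,reqno]{amsart}
\usepackage[a4paper,top=3cm,bottom=3cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[A Short Proof of the Uniform Turnpike Property]{A Short Proof of the Uniform Turnpike Property for Linear Parabolic Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hern\'andez and Zuazua proved an exponential turnpike estimate for linear parabolic equations with interior control and quadratic tracking cost. Their constants are uniform when the diffusion is uniformly elliptic and uniformly Lipschitz and the lower-order coefficients are uniformly bounded. We give a short proof of this theorem that uses no null controllability, Riccati operator or stabilizing feedback. Beyond textbook material, it needs only qualitative unique continuation for an elliptic equation.

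The same argument covers bounded measurable coefficients in one dimension. In any dimension, it covers rapidly oscillating periodic diffusions with a Lipschitz profile and no drift.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

An optimal control problem has the turnpike property if, over a long horizon, its solution departs from the optimal steady state only near the initial and final times. To pass to a singular limit in such a statement, one needs constants that do not depend on the coefficients of the equation. Hern\'andez and Zuazua \cite{HZ} obtained such constants for parabolic equations.

Their proof starts from uniform null controllability, which rests on the global parabolic Carleman estimates of \cite{FI}. Following Porretta and Zuazua \cite{PZ} (see also \cite{TZZ}), it constructs the Riccati operators for finite and infinite horizon, proves uniform decay of the closed loop and exponential convergence of these operators, and then decouples the optimality system. The most direct alternative we know is the method of Gr\"une, Schaller and Schiela \cite{GSS1,GSS2}, who rescale the optimality system by an exponential weight. Their estimates take a stabilizing feedback as given. To recover the theorem of \cite{HZ} in this way, one must still produce feedbacks with uniform bounds and uniform decay, which is a large part of the work in \cite{HZ}.

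Here we keep the weight of \cite{GSS1,GSS2} and dispense with both controllability and feedback. Two short lemmas take their place, one proved by Rellich's theorem and the other by Plancherel's.

\subsection{Problem formulation}
Let $\Omega\subset\R^n$, $n\ge1$, be a bounded Lipschitz domain (in particular, connected), and let $\chi_\omega$ be the indicator function of a nonempty open set $\omega\subset\Omega$. Given $a_0,M>0$, we consider real coefficients such that
\begin{equation}\label{class}
a\ge a_0,\qquad \|a\|_{W^{1,\infty}(\Omega)}\le M,\qquad \|b\|_{L^\infty(\Omega;\R^n)}\le M,\qquad \|p\|_{L^\infty(\Omega)}\le M,
\end{equation}
and the operators from $H^1_0(\Omega)$ to $H^{-1}(\Omega)$ given by
\[
\A u=-\diver(a\nabla u)+b\cdot\nabla u+pu,\qquad \A^*u=-\diver(a\nabla u+bu)+pu .
\]
We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $\|\cdot\|_T$ for the norm of $L^2(Q_T)$, where $Q_T=\Omega\times(0,T)$.

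For $y_0,y_d\in L^2(\Omega)$, the evolution problem and the stationary problem, both with homogeneous Dirichlet conditions, are
\begin{align}
&\min_{f\in L^2(Q_T)}\ \tfrac12\big(\|f\|_T^2+\|y-y_d\|_T^2\big),
&&y_t+\A y=\chi_\omega f,\quad y(0)=y_0,\label{evol}\\
&\min_{\bar f\in L^2(\Omega)}\ \tfrac12\big(\|\bar f\|^2+\|\bar y-y_d\|^2\big),
&&\A\bar y=\chi_\omega\bar f.\label{stat}
\end{align}
As in \cite{HZ}, we make the stationary equation well posed by assuming
\begin{equation}\label{ker}
\operatorname{Ker}\A^*=\{0\}.
\end{equation}
No bound on $\A^{-1}$ is assumed, and the uncontrolled equation may be unstable. From now on, $(y,f)$ and $(\bar y,\bar f)$ denote the optimal pairs. The following is \cite[Theorem 1.1]{HZ}, where it is stated for $T\ge1$.

\begin{theorem}[Uniform turnpike property]\label{main}
There are $C,\mu>0$, depending only on $\Omega$, $\omega$, $a_0$ and $M$, such that
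\begin{equation}\label{turnpike}
\|y(t)-\bar y\|+\|f(t)-\bar f\|\le C\big(\|y_0\|+\|y_d\|\big)\big(e^{-\mu t}+e^{-\mu(T-t)}\big),\qquad 0\le t\le T,
\end{equation}
for all $T>0$, all $y_0,y_d\in L^2(\Omega)$ and all coefficients satisfying \eqref{class} and \eqref{ker}.
\end{theorem}

The proof has three parts. First, compactness turns elliptic unique continuation into a uniform Hautus inequality (Lemma \ref{hautus}). Second, Plancherel's theorem turns that inequality into an estimate for the adjoint equation that is independent of $T$ (Lemma \ref{detect}). Third, the duality identity between state and adjoint used in \cite{PZ}, written with the weight of \cite{GSS1,GSS2}, gives \eqref{turnpike}.

The main point is the second part. A Fourier transform in time produces a boundary term at $t=0$, where the adjoint state is unknown. We avoid this term by adding a damping that makes the operator coercive at $t=0$ and then decreases slowly to zero. Adding such a damping only multiplies the solution by a bounded factor.

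Testing a control system on eigenfunctions goes back to Fattorini \cite{Fa} and Hautus \cite{Ha}; see \cite{KWY} for frequency-domain criteria of stabilizability. For a fixed operator $\Delta+c$, Guglielmi and Li \cite[Example 3.12]{GL} already deduce the turnpike property from elliptic unique continuation, through spectral splitting and Riccati theory. Passing from resolvent estimates to observability by time cut-offs and Plancherel's theorem is a technique of Burq and Zworski \cite{BZ}; see also \cite{Mi} and, for analytic semigroups, \cite{HS}. Our quadratic partition of unity is the one familiar from IMS localization \cite{CFKS}. We have not found the slowly decreasing damping used for this purpose elsewhere.

The regularity of $a$ is used only in the first part. A small change there gives a second result.

\begin{theorem}[Rough and oscillating coefficients]\label{rough}
Consider either of the following classes:
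\begin{enumerate}
\item[(i)] $\Omega=(0,1)$, and $a,b,p$ are measurable with $a_0\le a\le M$, $|b|\le M$ and $|p|\le M$;
\item[(ii)] $n\ge1$, $b=0$, $|p|\le M$ and $a(x)=\mathsf a(x/\varepsilon)$ with $0<\varepsilon\le1$, where $\mathsf a\ge a_0$ is a fixed $\mathbb Z^n$-periodic Lipschitz function.
\end{enumerate}
Then \eqref{turnpike} holds for all coefficients in the class that satisfy \eqref{ker}, with $C,\mu>0$ depending only on $\Omega$, $\omega$, $a_0$, $M$ and, in case \textup{(ii)}, $\mathsf a$.
\end{theorem}

Case (i) is the estimate of \cite[Theorem 1.2]{HZ}, obtained here without the controllability theorem of \cite{AE}. Case (ii) answers, for Lipschitz profiles, the turnpike part of the first question in \cite[Section 6]{HZ}.

\subsection{Outline}
Section \ref{prelim} recalls the optimality conditions and proves the Hautus inequality. Section \ref{proofsec} completes the proof of Theorem \ref{main}, and Section \ref{comments} discusses the limits of the method. Theorem \ref{rough} is proved in Appendix \ref{app}.

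\section{Preliminaries}\label{prelim}

Set $\kappa=1+M+M^2/(2a_0)$. For real or complex $u\in H^1_0(\Omega)$, Young's inequality gives
\begin{equation}\label{garding}
\re\langle\A u,u\rangle=\re\langle\A^*u,u\rangle\ge\frac{a_0}{2}\|\nabla u\|^2-(\kappa-1)\|u\|^2 .
\end{equation}
Hence the parabolic problems below are well posed in
\[
W(0,T)=L^2(0,T;H^1_0(\Omega))\cap H^1(0,T;H^{-1}(\Omega))\subset C([0,T];L^2(\Omega)),
\]
where one may integrate by parts in time \cite[Chapter III]{Li}. By \eqref{ker} and the Fredholm alternative, $\A$ and $\A^*$ are isomorphisms. Both costs are continuous and strongly convex in the control, so each has a unique minimizer.

Write $P=-\partial_t+\A^*$, and define $\psi\in W(0,T)$ and $\bar\psi\in H^1_0(\Omega)$ by
\begin{equation}\label{adjoint}
P\psi=y-y_d,\quad\psi(T)=0,\qquad\qquad \A^*\bar\psi=\bar y-y_d .
\end{equation}
Integration by parts shows that the gradients of the two costs are $f+\chi_\omega\psi$ and $\bar f+\chi_\omega\bar\psi$. Therefore
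\begin{equation}\label{controls}
f=-\chi_\omega\psi,\qquad\bar f=-\chi_\omega\bar\psi .
\end{equation}

\subsection{Uniform Hautus inequality}
We quote one result, a special case of the theorem of Koch and Tataru \cite{KT}; see also \cite[Section 1.2]{MV}.

\begin{theorem}[Elliptic unique continuation]\label{uc}
Let $G$ be a real, symmetric, uniformly positive definite, Lipschitz matrix field on $\Omega$, let $b$ and $p$ be real and bounded, and let $\lambda\in\mathbb C$. If $u\in H^1(\Omega;\mathbb C)$ solves $-\diver(G\nabla u+bu)+(p+\lambda)u=0$ and vanishes on a nonempty open set, then $u=0$.
\end{theorem}

The statement in \cite{MV} is for real equations in dimension at least three. To reduce to that case, take $\zeta^2=-\lambda$. The real and imaginary parts of $U(x,s)=e^{\zeta s_1}u(x)$ then solve $-\diver_x(G\nabla_xU+bU)-\Delta_sU+pU=0$ in $\Omega\times(0,1)^2$.

\begin{lemma}[Uniform Hautus inequality]\label{hautus}
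There is $K=K(\Omega,\omega,a_0,M)\ge1$ such that
\begin{equation}\label{H}
\|u\|^2\le K\big(\|(\A^*+\lambda)u\|^2+\|\chi_\omega u\|^2\big)
\end{equation}
whenever \eqref{class} holds, $\re\lambda\ge0$, $u\in H^1_0(\Omega;\mathbb C)$ and $\A^*u\in L^2(\Omega;\mathbb C)$.
\end{lemma}

\begin{proof}
Otherwise there are coefficients $(a_k,b_k,p_k)$ satisfying \eqref{class}, numbers $\lambda_k$ with $\re\lambda_k\ge0$, and functions $u_k$ such that
\[
\|u_k\|=1,\qquad g_k:=(\A_k^*+\lambda_k)u_k\to0\quad\text{and}\quad\chi_\omega u_k\to0\quad\text{in }L^2(\Omega).
\]
Consider the identity $\langle\A_k^*u_k,u_k\rangle+\lambda_k=(g_k,u_k)$. By \eqref{garding}, its real part bounds $u_k$ in $H^1_0(\Omega)$. The identity itself then bounds $\lambda_k$. Along a subsequence, $\lambda_k\to\lambda$, $u_k\to u$ weakly in $H^1_0$ and strongly in $L^2$, $(b_k,p_k)\to(b,p)$ weakly-$*$ in $L^\infty$, and $a_k\to a$ uniformly, with $a\ge a_0$ Lipschitz. For $\varphi\in C_c^\infty(\Omega)$ we have
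\[
\int_\Omega(a_k\nabla u_k+b_ku_k)\cdot\nabla\varphi+(p_k+\lambda_k)u_k\varphi\,dx=\int_\Omega g_k\varphi\,dx,
\]
and each product on the left pairs a weakly convergent factor with a strongly convergent one. In the limit, $(\A^*+\lambda)u=0$, $\chi_\omega u=0$ and $\|u\|=1$. This contradicts Theorem \ref{uc}.
\end{proof}

\section{Proof of the uniform turnpike property}\label{proofsec}

Throughout this section, $C$ stands for constants that depend only on $K$ and $\kappa$. We first transfer \eqref{H} to the time domain.

\begin{lemma}[Uniform estimate for the adjoint equation]\label{detect}
Assume \eqref{class}. For every $T>0$ and every $u\in W(0,T)$ with $Pu\in L^2(Q_T)$,
\[
\|u\|_T\le C\big(\|Pu\|_T+\|\chi_\omega u\|_T+\|u(T)\|\big).
\]
\end{lemma}

\begin{proof}
Let $z$ solve $(P+\kappa)z=0$, $z(T)=u(T)$. Testing with $z$ and using \eqref{garding} gives $\|z\|_T\le\|u(T)\|$. Since $P(u-z)=Pu+\kappa z$, we may replace $u$ by $u-z$ and assume that $u(T)=0$.

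\smallskip
{\bf Step 1: Constant damping.} Let $s\ge0$, and let $v\in W(0,T)$ satisfy $Pv\in L^2(Q_T)$ and $v(T)=0$. We claim that
\begin{equation}\label{frozen}
\|v\|_T^2\le K\big(\|(P+s)v\|_T^2+\|\chi_\omega v\|_T^2\big)\qquad\text{if }s=\kappa\text{ or }v(0)=0 .
\end{equation}
If $s=\kappa$, testing with $v$ and using \eqref{garding} gives $\|v\|_T\le\|(P+\kappa)v\|_T$. If $v(0)=0$, put $\hat v(\tau)=\int_0^Te^{-i\tau t}v(t)\,dt\in H^1_0(\Omega;\mathbb C)$. As $v$ vanishes at both ends, the transform of $(P+s)v$ is $(\A^*+s-i\tau)\hat v(\tau)$. Apply \eqref{H} to $\hat v(\tau)$ with $\lambda=s-i\tau$ and integrate over $\tau\in\R$. Plancherel's theorem gives \eqref{frozen}.

\smallskip
{\bf Step 2: Slowly decreasing damping.} Set $L=\sqrt{24K}$ and
\[
\sigma(t)=\max\{\kappa-t/L^2,\,0\},\qquad\rho(t)=\exp\int_0^t\sigma,\qquad v=\rho u .
\]
Then $1\le\rho\le e^{\kappa^2L^2/2}$ and $(P+\sigma)v=\rho Pu$. For integers $j\ge0$, let
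\[
\theta_j(t)=\cos\frac{\pi(t-jL)}{2L}\quad\text{if }|t-jL|\le L,\qquad\theta_j(t)=0\quad\text{otherwise}.
\]
On $(jL,(j+1)L)$ only $\theta_j$ and $\theta_{j+1}$ are nonzero, and they are the cosine and sine of the same angle. Thus $\sum_j\theta_j^2=1$ and $\sum_j(\theta_j')^2=\pi^2/(4L^2)\le3/L^2$ a.e.\ in $(0,T)$. Moreover,
\[
\big(P+\sigma(jL)\big)(\theta_jv)=\theta_j\rho Pu+\big(\sigma(jL)-\sigma\big)\theta_jv-\theta_j'v,
\]
and $|\sigma(jL)-\sigma|\le1/L$ on the support of $\theta_j$.

We may apply \eqref{frozen} to each $\theta_jv$ with $s=\sigma(jL)$, because $s=\kappa$ for $j=0$ and $\theta_j(0)=0$ for $j\ge1$. Summing over $j$, we obtain
\[
\|v\|_T^2\le K\Big(3\|\rho Pu\|_T^2+\frac{12}{L^2}\|v\|_T^2+\|\rho\chi_\omega u\|_T^2\Big).
\]
Since $12K/L^2=1/2$, the middle term is absorbed by the left-hand side. The bounds on $\rho$ finish the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
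Comparing $\bar f$ with the zero control gives $\|\bar f\|^2+\|\bar y-y_d\|^2\le\|y_d\|^2$. Hence $\|\bar y\|\le2\|y_d\|$. By \eqref{adjoint}, \eqref{controls} and \eqref{H} with $\lambda=0$, we also get $\|\bar\psi\|^2\le K\|y_d\|^2$.

For $\mu\in(0,1]$ to be chosen, set
\[
w(t)=\frac1{e^{-\mu t}+e^{-\mu(T-t)}},\qquad r=\frac{w'}{w},\qquad Y=w\,(y-\bar y),\qquad\Psi=w\,(\psi-\bar\psi).
\]
Then $|r|\le\mu$ and $w(0)=w(T)\le1$. The state equations, \eqref{adjoint} and \eqref{controls} give
\begin{equation}\label{system}
Y_t+\A Y=-\chi_\omega\Psi+rY,\qquad-\Psi_t+\A^*\Psi=Y-r\Psi,
\end{equation}
and the data of this system satisfy
\begin{equation}\label{data}
d:=\|Y(0)\|+\|\Psi(T)\|\le\|y_0-\bar y\|+\|\bar\psi\|\le C\big(\|y_0\|+\|y_d\|\big).
\end{equation}

Let $D=(\|Y\|_T^2+\|\chi_\omega\Psi\|_T^2)^{1/2}$. Lemma \ref{detect} yields $\|\Psi\|_T\le C(D+\mu\|\Psi\|_T+d)$. We require $C\mu\le1/2$ here, so that $\|\Psi\|_T\le C(D+d)$. Testing the equations \eqref{system} with $Y$ and $\Psi$, respectively, and using \eqref{garding}, we find
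\[
\frac12\frac{d}{dt}\|Y\|^2\le\kappa\|Y\|^2+\|Y\|\|\Psi\|,\qquad-\frac12\frac{d}{dt}\|\Psi\|^2\le\kappa\|\Psi\|^2+\|Y\|\|\Psi\| .
\]
Integrating the first inequality over $(0,t)$ and the second over $(t,T)$ gives
\begin{equation}\label{sup}
\|Y(t)\|+\|\Psi(t)\|\le C(D+d),\qquad0\le t\le T .
\end{equation}

It remains to bound $D$. By \eqref{system}, $\frac{d}{dt}(Y,\Psi)=-\|Y\|^2-\|\chi_\omega\Psi\|^2+2r(Y,\Psi)$. Using \eqref{sup} and the bound on $\|\Psi\|_T$, we deduce
\[
D^2=(Y(0),\Psi(0))-(Y(T),\Psi(T))+2\int_0^Tr\,(Y,\Psi)\,dt\le C(d+\mu D)(D+d).
\]
Fix $\mu=\mu(K,\kappa)$ so that $C\mu\le1/2$ holds here too. Then $D^2\le Cd(D+d)$, and so $D\le Cd$. Now \eqref{sup} reads
\[
\|y(t)-\bar y\|+\|\psi(t)-\bar\psi\|\le Cd\,\big(e^{-\mu t}+e^{-\mu(T-t)}\big).
\]
Together with \eqref{controls} and \eqref{data}, this proves \eqref{turnpike}.
\end{proof}

\begin{remark}\label{only}
This section used \eqref{class} only through \eqref{garding} and \eqref{H}. Thus \eqref{turnpike} holds for any bounded coefficients satisfying \eqref{ker}, \eqref{garding} and \eqref{H}, with $C$ and $\mu$ depending only on $K$ and $\kappa$.
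\end{remark}

\section{Further comments and open problems}\label{comments}

\begin{enumerate}
\item Some unique continuation is unavoidable. Suppose that $0\ne u\in H^1_0(\Omega;\mathbb C)$ satisfies $(\A^*+\lambda)u=0$ and $\chi_\omega u=0$, with $\re\lambda\ge0$. Then $\int_\Omega y(t)u\,dx=e^{\lambda t}\int_\Omega y_0u\,dx$ for every control. For $y_d=0$ and a suitable $y_0$, this contradicts \eqref{turnpike} at $t=T/2$ when $T$ is large. Theorem \ref{uc} served only to exclude such a $u$. The same identity shows that null controllability excludes it as well, so what we use is an immediate consequence of what is quoted in \cite{HZ}.

\item The constant $K$ comes from compactness and is not explicit. All later constants can be computed from $K$ and $\kappa$, but our rate $\mu$ is exponentially small in $K\kappa^2$. We do not know the best rate that follows from \eqref{garding} and \eqref{H}.

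\item Theorem \ref{rough}(ii) says nothing about uniform null controllability in multi-dimensional homogenization, which is the other part of the question in \cite{HZ}.
\end{enumerate}

\appendix
\section{Proof of Theorem \ref{rough}}\label{app}

Inequality \eqref{garding} holds in both classes, so by Remark \ref{only} it suffices to prove \eqref{H}. We argue as in Lemma \ref{hautus}. All the bounds and convergences obtained there remain valid, except the uniform convergence of $a_k$. In particular, $\|u\|=1$ and $\chi_\omega u=0$. We reach a contradiction by showing that $u=0$.

\smallskip
{\bf Case (i).} The flux $F_k=a_ku_k'+b_ku_k$ satisfies
\[
u_k'=\frac1{a_k}F_k-\frac{b_k}{a_k}u_k,\qquad F_k'=(p_k+\lambda_k)u_k-g_k ,
\]
so it is bounded in $H^1(0,1)$. Along a subsequence, $F_k\to F$ in $L^2$, while $1/a_k\to\alpha\ge1/M$ and $b_k/a_k\to\beta$ weakly-$*$ in $L^\infty$. Hence $u'=\alpha F-\beta u$ and $F'=(p+\lambda)u$. On $\omega$ we have $u=0$, and therefore $F=0$. Uniqueness for linear ordinary differential systems with bounded coefficients gives $u=0$.

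\smallskip
{\bf Case (ii).} Here $a_k=\mathsf a(\cdot/\varepsilon_k)$, and we may assume that $\varepsilon_k$ converges. If the limit is positive, then $a_k$ is bounded in $W^{1,\infty}(\Omega)$ and the proof of Lemma \ref{hautus} applies unchanged.

If $\varepsilon_k\to0$, we use the periodic homogenization theorem \cite[Chapter 1]{BLP}. It provides a constant, symmetric, positive definite matrix $G$ with the following property: if $u_k\rightharpoonup u$ in $H^1_0(\Omega)$ and $-\diver(a_k\nabla u_k)\to h$ strongly in $H^{-1}(\Omega)$, then $-\diver(G\nabla u)=h$. In our situation,
\[
-\diver(a_k\nabla u_k)=g_k-(p_k+\lambda_k)u_k\longrightarrow-(p+\lambda)u
\]
weakly in $L^2(\Omega)$, and hence strongly in $H^{-1}(\Omega)$. Thus $-\diver(G\nabla u)+(p+\lambda)u=0$, and Theorem \ref{uc} gives $u=0$. \qed

\end{document}
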